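# A SHORT PROOF OF THE DELONG–KLÜPPELBERG THEOREM ON OPTIMAL INVESTMENT AND CONSUMPTION WITH LÉVY-DRIVEN COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

We consider an investor with utility $x^\gamma$, $0<\gamma<1$, who consumes and trades over a finite horizon without borrowing or short-selling. The market coefficients depend on an Ornstein–Uhlenbeck process driven by a subordinator, which is independent of the Brownian motion driving the stock. Delong and Klüppelberg expressed the optimal strategy through the unique smooth solution of a nonlinear fixed point equation. They assumed linear growth of the coefficients and their derivatives, and an exponential moment of the subordinator. We give a short, self-contained proof of their theorem under a weaker moment condition. Optimality is deduced from the fixed point equation by an integration by parts, before any smoothness is known. Differentiability in both variables then follows from one envelope argument.

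**1. Introduction.** How should an investor divide wealth between consumption, a bank account and a stock when the market coefficients change at random? Merton [10] settled the case of constant coefficients. For the stochastic volatility model of Barndorff-Nielsen and Shephard [2], the problem without consumption was solved in [3], where it reduces to a linear equation. Delong and Klüppelberg [8] allowed consumption and general coefficient functions. The Bellman equation then reduces to a semilinear partial integro-differential equation, which has no second-order term to provide regularity.

Their main result, Theorem 6.1 of [8], says that the Feynman–Kac form of this equation has a unique solution $\hat f$ in a class of continuously differentiable functions. It also says that it is optimal to invest myopically and to consume at the rate $\hat f^{-1/(1-\gamma)}$ per unit of wealth. Most of their proof concerns differentiability. They differentiate the Picard iterates in space, bound the derivatives by means of an auxiliary differential equation, and show that these derivatives form a Cauchy sequence in a second weighted norm. The time derivative requires a separate computation with the generator of the factor. Optimality comes last, from a verification theorem for jump diffusions whose hypotheses include uniform integrability.

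Our aim is to prove the whole theorem more simply, by reversing the last two steps. The fixed point equation alone shows that $\hat f$ is the value of a maximization problem. For a fixed consumption rate, the objective of that problem is explicit, and it can be differentiated directly in the horizon and in the initial value of the factor. A two-sided inequality passes both derivatives on to $\hat f$. Thus no derivatives of iterates are estimated, no weights in the space variable are used and no verification theorem is invoked. We keep the conditions (A1) and (A2) of [8] on the coefficients and need only a moment condition (B$_0$) that is implied by theirs. We also obtain formulas for both derivatives, valid up to maturity. The result is Theorem 6.3.

The ingredients have a history. Applying Banach's theorem to the Feynman–Kac equation and exploiting the identity (2.4) are taken from [8]; here we only change the unknown to a bounded one. Conditioning on the whole path of the factor is the method of Kallsen and Muhle-Karbe [9]. They generalize the terminal wealth problem of [8], but do not treat consumption (see their Remark 4.1). Verification without smoothness is familiar from the martingale and backward equation approach. We refer to Nutz [12, 13] for semimartingale models, to [6] for constrained strategies and to [1] for an infinite horizon in continuous markets. The envelope argument is classical; see Danskin [7], Benveniste and Scheinkman [4] and Milgrom and Segal [11]. The method of [8] was carried over to diffusion factors in [5], where regularity rests on a contraction in a norm involving the gradient and on parabolic theory. We are not aware of an earlier proof that obtains the regularity in the present model from optimality.

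No result of these papers is used below. Apart from elementary integration theory and Banach's theorem, we need only textbook stochastic calculus, chiefly Itô's formula and Novikov's criterion.

Sections 2 and 3 describe the market and the control problem. The fixed point is constructed in Section 4, and optimality is proved in Section 5. Section 6 contains the differentiability, the integro-differential equation and the main theorem.

**2. The financial market.** Fix $T>0$, $\lambda>0$ and a probability space $(\Omega,\mathcal F,\mathbb P)$ with a filtration $\mathbb F=(\mathcal F(t))_{0\le t\le T}$ satisfying the usual conditions. Let $W$ be a Brownian motion and $L$ an independent càdlàg subordinator without drift. Its Lévy measure $\nu$ satisfies $\int_{z>0}(z\wedge1)\,\nu(dz)<\infty$, and

$$
\mathbb E[e^{wL(t)}]=e^{t\psi(w)},\qquad \psi(w)=\int_{z>0}(e^{wz}-1)\,\nu(dz). \tag{2.1}
$$

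As usual, $W$ and $L(\lambda\,\cdot)$ are understood relative to $\mathbb F$: each is adapted and its increments after time $t$ are independent of $\mathcal F(t)$. The following consequence is standard:

(I) $\mathcal F(t)$, the increments of $W$ after $t$ and the increments of $L(\lambda\,\cdot)$ after $t$ are mutually independent.

Indeed, for $\theta\in\mathbb R$ and $w\le0$, the bounded martingales $e^{i\theta W(t)+\theta^2t/2}$ and $e^{wL(\lambda t)-\lambda t\psi(w)}$ are continuous and of finite variation, respectively. Their product is therefore a martingale, which identifies the conditional joint law of the increments.

The factor $Y$, the bank account $S_0$ and the stock $S$ evolve according to

$$
\begin{aligned}
dY(t)&=-\lambda Y(t-)\,dt+dL(\lambda t),\qquad Y(0)=Y(0-)=y>0,\\
dS_0(t)&=S_0(t)\,r(Y(t-))\,dt,\\
dS(t)&=S(t)\big(\mu(Y(t-))\,dt+\sigma(Y(t-))\,dW(t)\big).
\end{aligned}\tag{2.2}
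$$

We say that a function on $(0,\infty)$ has linear growth if its absolute value is at most a constant times $1+y$. The conditions on the coefficients are:

(A1) $r\ge0$, $\mu\ge0$ and $\sigma>0$ are continuous on $(0,\infty)$, and $r,\mu,\sigma^2$ have linear growth;

(A2) $r,\mu,\sigma^2$ have continuous derivatives of linear growth.

We write $Y^y$ when the initial value matters. Solving the first equation in (2.2) gives

$$
Y^y(s)=ye^{-\lambda s}+\int_0^se^{-\lambda(s-u)}\,dL(\lambda u), \tag{2.3}
$$

and integrating it gives

$$
Y^y(s)+\lambda\int_0^sY^y(u)\,du=y+L(\lambda s). \tag{2.4}
$$

Hence $Y^y$ is a time-homogeneous Markov process relative to $\mathbb F$. Its paths have finite variation and stay in $[ye^{-\lambda T},\,y+L(\lambda T)]$, and a jump at any given time has probability zero. In integrals with respect to $ds$ or $dW(s)$, we may replace $Y(s-)$ by $Y(s)$.

**3. Formulation of the optimization problem.** Fix $\gamma\in(0,1)$. An investor who starts with $x>0$, consumes at the rate $c$ and keeps the fraction $\pi$ of wealth in the stock has wealth $X=X^{c,\pi}$, where

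$$
dX(t)=X(t)\Big(\pi(t)\frac{dS(t)}{S(t)}+(1-\pi(t))\frac{dS_0(t)}{S_0(t)}\Big)-c(t)\,dt,\qquad X(0)=x. \tag{3.1}
$$

DEFINITION 3.1. The set $\mathcal A$ of *admissible* strategies consists of the $\mathbb F$-progressively measurable pairs $(c,\pi)$ with values in $[0,\infty)\times[0,1]$ such that $\int_0^Tc(s)\,ds<\infty$ a.s. and (3.1) has a unique solution, which is positive on $[0,T]$.

The problem is to attain

$$
V(x,y)=\sup_{(c,\pi)\in\mathcal A}\mathbb E\Big[\int_0^Tc(s)^\gamma\,ds+X^{c,\pi}(T)^\gamma\Big]. \tag{3.2}
$$

For $y>0$ and $p\in[0,1]$, put

$$
q(y,p)=r(y)+p(\mu(y)-r(y))-\tfrac12(1-\gamma)p^2\sigma^2(y),\qquad Q(y)=\max_{p\in[0,1]}q(y,p).
$$

The maximizer is unique and continuous in $y$, being equal to

$$
p^*(y)=1\wedge\frac{(\mu(y)-r(y))^+}{(1-\gamma)\sigma^2(y)}.
$$

Since $r\le Q\le r\vee\mu$, we can fix constants $A,B\ge0$ with

$$
0\le Q(y)\le A+By,\qquad y>0. \tag{3.3}
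$$

The smoothness of $Q$, and later that of the fixed point, comes from the following form of the envelope theorem. We write $\mathcal O=[0,T]\times(0,\infty)$. Time derivatives at $0$ and $T$ are one-sided.

LEMMA 3.2. *Let $U=(0,\infty)$ or $U=\mathcal O$, and let $G:U\times U\to\mathbb R$ satisfy $G(a,b)\le G(a,a)$ for all $a,b\in U$. Suppose that the gradient $\nabla_1G(a,b)$ with respect to $a$ exists and is continuous in $(a,b)$. Then $v(a)=G(a,a)$ is continuously differentiable on $U$, and $\nabla v(a)=\nabla_1G(a,a)$.*

PROOF. By assumption,

$$
G(b,a)-G(a,a)\le v(b)-v(a)\le G(b,b)-G(a,b).
$$

By the mean value theorem, the outer terms equal $\nabla_1G(a',a)\cdot(b-a)$ and $\nabla_1G(a'',b)\cdot(b-a)$, with $a',a''$ on the segment from $a$ to $b$. As $b\to a$, both are $\nabla_1G(a,a)\cdot(b-a)+o(|b-a|)$. $\square$

Taking $G(a,b)=q(a,p^*(b))$, we see that $Q$ is continuously differentiable, with $Q'(y)=\frac{\partial q}{\partial y}(y,p^*(y))$. By (A2), $Q'$ has linear growth.

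Set $B'=\gamma B/\lambda$. From now on, we assume (A1), (A2) and

(B$_0$) $\psi(w)<\infty$ for some $w>B'$.

REMARK 3.3. Condition (B) of [8] requires $\psi(w)<\infty$ for some $w>(2+\gamma)(B'\vee B'_\sigma)$, where $B'_\sigma=\gamma B_\sigma/\lambda$ and $B_\sigma$ is the slope in the growth bound for $\sigma^2$. It therefore implies (B$_0$). We do not use condition (A3) of [8], a lower bound on $\sigma$; Remark 3.3 of that paper already notes that it can be dispensed with.

Define

$$
D^y(s)=\exp\Big(\gamma\int_0^sQ(Y^y(u))\,du\Big).
$$

This process is nondecreasing and starts at $1$. From (2.4) and (3.3),

$$
D^y(s)\le D^y(s)\,e^{B'Y^y(s)}\le e^{\gamma As+B'(y+L(\lambda s))}. \tag{3.4}
$$

Consequently, for $y$ in a bounded set, there is a constant $K$ such that

$$
D^y(T)\sup_{s\le T}\big(1+Q(Y^y(s))+|Q'(Y^y(s))|\big)\le K\Theta,\qquad \Theta:=(1+L(\lambda T))\,e^{B'L(\lambda T)}. \tag{3.5}
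$$

By (B$_0$), $\Theta$ is integrable. It is the only dominating random variable that we shall need. The value of $K$ may change from one occurrence to the next.

Finally, let $h(v)=(1-\gamma)v^{-\gamma/(1-\gamma)}$ for $v>0$. The weighted inequality between arithmetic and geometric means gives, for $k\ge0$,

$$
k^\gamma\le h(v)+\gamma kv,\qquad\text{with equality if }k=v^{-1/(1-\gamma)}. \tag{3.6}
$$

**4. Existence of the solution.** Throughout the rest of the paper, $\tau$ stands for $T-t$. We study the equation

$$
f(t,y)=\mathbb E\Big[D^y(\tau)+\int_0^\tau D^y(s)\,h\big(f(t+s,Y^y(s))\big)\,ds\Big],\qquad(t,y)\in\mathcal O. \tag{4.1}
$$

By the time homogeneity of $Y$, this is the fixed point equation in Theorem 6.1 of [8], with the time origin moved to $t$.

Let $A'=\gamma A+\lambda\psi(B')$. As in [8], we take $A'>0$, enlarging $A$ if necessary, and denote by $\mathcal C_e$ the set of continuous functions on $\mathcal O$ with

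$$
1\le f(t,y)\le\Big(1+\frac{1-\gamma}{A'}\Big)e^{A'\tau+B'y}. \tag{4.2}
$$

We solve for the bounded function $h(f)$ instead of $f$.

PROPOSITION 4.1. *Equation (4.1) has exactly one positive Borel solution $\hat f$. It belongs to $\mathcal C_e$, and $\hat f(T,\cdot)=1$.*

PROOF. For Borel $\eta:\mathcal O\to[0,1]$, put

$$
\mathcal K\eta(t,y)=\mathbb E\Big[D^y(\tau)+\int_0^\tau D^y(s)\,\eta(t+s,Y^y(s))\,ds\Big].
$$

By (3.5) and dominated convergence, $\mathcal K\eta$ is finite, and it is continuous whenever $\eta$ is. Moreover, $\mathcal K\eta(t,y)\ge m:=\mathbb E[D^y(\tau)]\ge1$, so $h(\mathcal K\eta)$ takes values in $[0,1]$.

We use the norm $\|\eta\|=\sup_{\mathcal O}e^t|\eta(t,y)|$, which is equivalent to the supremum norm. For $v\ge m$, we have $|h'(v)|=\gamma v^{-1/(1-\gamma)}\le\gamma/m$. Since $\mathbb E[D^y(s)]\le m$ for $s\le\tau$, it follows that

$$
|h(\mathcal K\eta)-h(\mathcal K\tilde\eta)|(t,y)\le\frac\gamma m\,\|\eta-\tilde\eta\|\int_0^\tau\mathbb E[D^y(s)]\,e^{-t-s}\,ds\le\gamma e^{-t}\|\eta-\tilde\eta\|.
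$$

Thus $\eta\mapsto h(\mathcal K\eta)$ is a contraction with constant $\gamma$. Banach's theorem gives a continuous fixed point $\hat\eta$, and the same estimate excludes any other Borel fixed point. The continuous function $\hat f=\mathcal K\hat\eta$ solves (4.1).

If $f$ is any positive Borel solution of (4.1), then $f\ge1$ and $h(f)$ is a fixed point of the contraction. Hence $h(f)=\hat\eta$ and $f=\hat f$.

Finally, (2.1) and (3.4) give $\mathbb E[D^y(s)]\le e^{A's+B'y}$. Inserting this and $h(\hat f)\le1-\gamma$ into (4.1) yields (4.2). The terminal value is read off from (4.1). $\square$

**5. Optimality of the solution.** Fix $(t,y)\in\mathcal O$, and drop the superscript from $Y^y$ and $D^y$. For $0\le s\le\tau$, set

$$
F(s)=\hat f(t+s,Y(s)),\qquad \xi(s)=D(\tau)+\int_s^\tau D(u)\,h(F(u))\,du.
$$

The Markov property, together with (4.1) at the point $(t+s,Y(s))$, gives

$$
\mathbb E[\xi(s)\mid\mathcal F(s)]=D(s)F(s). \tag{5.1}
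$$

Let $\mathbb G=(\mathcal G(s))_{0\le s\le T}$ be the usual augmentation of $\mathcal F(s)\vee\sigma(L(\lambda u):u\le T)$. In this filtration, the paths of $Y,D,F$ and $\xi$ are known at time $0$.

The next lemma is used twice. With $N$ a stochastic exponential it yields optimality, and with $N\equiv1$ it yields differentiability.

LEMMA 5.1. *Let $k\ge0$ be $\mathbb F$-progressively measurable with $\int_0^\tau k(s)\,ds<\infty$ a.s., and put $\Gamma(s)=\exp(-\gamma\int_0^sk(u)\,du)$. Let $N$ be a positive, continuous, $\mathbb F$-adapted $\mathbb G$-martingale with $N(0)=1$. Then*

$$
\mathbb E\Big[(N\Gamma D)(\tau)+\int_0^\tau(N\Gamma D)(s)\,k(s)^\gamma\,ds\Big]\le\hat f(t,y),
$$

*with equality if $k=F^{-1/(1-\gamma)}$ holds $ds\otimes d\mathbb P$-a.e. on $[0,\tau]\times\Omega$.*

PROOF. The paths of $\Gamma$ and $\xi$ are absolutely continuous, so ordinary integration by parts gives

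$$
\xi(0)=\Gamma(\tau)D(\tau)+\int_0^\tau\Gamma(s)\big(D(s)h(F(s))+\gamma k(s)\xi(s)\big)\,ds.
$$

Multiply by $N(\tau)$ and take expectations. All terms are nonnegative, so we may condition and change the order of integration freely.

On the left we get $\mathbb E[\xi(0)]=\hat f(t,y)$, because $\xi(0)$ is $\mathcal G(0)$-measurable. On the right, the integrand at time $s$ is $\mathcal G(s)$-measurable, so its factor $N(\tau)$ may be replaced by $N(s)$. Since $N(s)\Gamma(s)k(s)$ is $\mathcal F(s)$-measurable, (5.1) then allows us to replace $\xi(s)$ by $D(s)F(s)$. We obtain

$$
\hat f(t,y)=\mathbb E\Big[(N\Gamma D)(\tau)+\int_0^\tau(N\Gamma D)(s)\big(h(F(s))+\gamma k(s)F(s)\big)\,ds\Big].
$$

Both assertions now follow from (3.6). $\square$

To apply the lemma, we describe consumption relative to wealth. If $(c,\pi)\in\mathcal A$, then $X$ is continuous and positive, so $k=c/X$ has integrable paths and (3.1) gives

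$$
X(s)=x\exp\Big(\int_0^s\big(r+\pi(\mu-r)-\tfrac12\pi^2\sigma^2-k\big)\,du+\int_0^s\pi\sigma\,dW(u)\Big). \tag{5.2}
$$

Here $r,\mu,\sigma$ are evaluated at $Y(u-)$. Conversely, take progressively measurable $\pi$ and $k$ with values in $[0,1]$, define $X$ by (5.2) and put $c=kX$. Then $X$ is positive and is the unique solution of the linear equation (3.1), so $(c,\pi)\in\mathcal A$.

PROPOSITION 5.2. *We have $V(x,y)=x^\gamma\hat f(0,y)$. The supremum in (3.2) is attained by the admissible strategy corresponding to*

$$
\hat\pi(s)=p^*(Y(s-)),\qquad \hat k(s)=\hat f(s,Y(s-))^{-1/(1-\gamma)}\in(0,1].
$$

PROOF. Take $t=0$ and $(c,\pi)\in\mathcal A$, and let $k=c/X$. Put

$$
N(s)=\exp\Big(\gamma\int_0^s\pi\sigma\,dW(u)-\frac{\gamma^2}2\int_0^s\pi^2\sigma^2\,du\Big).
$$

By (I), $W$ is a $\mathbb G$-Brownian motion, and the stochastic integral is the same in both filtrations. The events $\Omega_n=\{\int_0^T\sigma^2(Y(u))\,du\le n\}$ belong to $\mathcal G(0)$ and increase to $\Omega$. Novikov's criterion, applied to the integrand $\mathbf 1_{\Omega_n}\gamma\pi\sigma$, shows that $\mathbf 1_{\Omega_n}N$ is a $\mathbb G$-martingale. By monotone convergence, so is $N$.

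Raising (5.2) to the power $\gamma$, we find

$$
X(s)^\gamma=x^\gamma N(s)\Gamma(s)\exp\Big(\gamma\int_0^sq(Y(u),\pi(u))\,du\Big)\le x^\gamma(N\Gamma D)(s),
$$

with equality for $\pi=\hat\pi$. Since $c^\gamma=k^\gamma X^\gamma$, Lemma 5.1 bounds the expected utility of $(c,\pi)$ by $x^\gamma\hat f(0,y)$. Equality holds throughout for $\pi=\hat\pi$ and $k=\hat k$. $\square$

**6. Differentiability of the solution.** By Lemma 5.1, the rate that is optimal at one point of $\mathcal O$ gives a lower bound for $\hat f$ at every other point. This is the situation of Lemma 3.2.

For $b=(t',y')\in\mathcal O$, $y>0$ and $0\le s\le T$, define

$$
\begin{aligned}
k_b(s)&=\hat f\big((t'+s)\wedge T,\;Y^{y'}(s)\big)^{-1/(1-\gamma)}\in(0,1],\\
R^y_b(s)&=D^y(s)\exp\Big(-\gamma\int_0^sk_b(u)\,du\Big),\\
\Lambda^y(s)&=\gamma\int_0^se^{-\lambda u}\,Q'(Y^y(u))\,du.
\end{aligned}
$$

Thus $k_b$ is the optimal rate for the starting point $b$, continued by the value $1$ after its horizon $T-t'$.

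PROPOSITION 6.1. *The function $\hat f$ is continuously differentiable on $\mathcal O$. At $a=(t,y)$,*

$$
\frac{\partial\hat f}{\partial t}(a)=-\mathbb E\big[R^y_a(\tau)\big(1-\gamma+\gamma Q(Y^y(\tau))\big)\big], \tag{6.1}
$$

$$
\frac{\partial\hat f}{\partial y}(a)=\mathbb E\Big[R^y_a(\tau)\Lambda^y(\tau)+\int_0^\tau R^y_a(s)\Lambda^y(s)\,k_a(s)^\gamma\,ds\Big]. \tag{6.2}
$$

PROOF. For $a=(t,y)$ and $b$ in $\mathcal O$, let

$$
G(a,b)=\mathbb E\Big[R^y_b(\tau)+\int_0^\tau R^y_b(s)\,k_b(s)^\gamma\,ds\Big].
$$

Lemma 5.1 with $N\equiv1$ and $k=k_b$ gives $G(a,b)\le\hat f(a)=G(a,a)$. The function $\hat f$ enters $G$ only through $k_b$, which does not depend on $a$.

By (2.3), $\partial R^y_b(s)/\partial y=R^y_b(s)\Lambda^y(s)$. Therefore

$$
\frac{\partial G}{\partial y}(a,b)=\mathbb E\Big[R^y_b(\tau)\Lambda^y(\tau)+\int_0^\tau R^y_b(s)\Lambda^y(s)\,k_b(s)^\gamma\,ds\Big]. \tag{6.3}
$$

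Next, $R^y_b(\tau)=1+\gamma\int_0^\tau R^y_b(s)\big(Q(Y^y(s))-k_b(s)\big)\,ds$. Hence $G(a,b)=1+\int_0^\tau H(s,y,b)\,ds$, where

$$
H(s,y,b)=\mathbb E\big[R^y_b(s)\big(k_b(s)^\gamma-\gamma k_b(s)+\gamma Q(Y^y(s))\big)\big]. \tag{6.4}
$$

For $y$ in a bounded set, (3.5) bounds the random variables in (6.3) and (6.4) by $K\Theta$, uniformly in the other parameters. This justifies the differentiation under the expectation and the use of Fubini's theorem.

It remains to check continuity. Since $\hat f$ is continuous, $k_b(s)$ is continuous in $b$ for every $s$. By bounded convergence along each path, $R^y_b(s)$ and $\Lambda^y(s)$ are jointly continuous in $(s,y,b)$, and the random variable in (6.3) is continuous in $(a,b)$. The random variable in (6.4) is continuous at a given point $(s,y,b)$ unless $L(\lambda\,\cdot)$ jumps at $s$, and this event has probability zero. Dominated convergence now shows that (6.3) and (6.4) are continuous. In particular, $\frac{\partial G}{\partial t}(a,b)=-H(\tau,y,b)$ exists and is continuous in $(a,b)$.

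Lemma 3.2 applies. Since $k_a(\tau)=1$, it gives (6.1) and (6.2). $\square$

All assertions of Theorem 6.1 in [8] are now proved. We add the companion result of [8] that $\hat f$ is the unique classical solution of the reduced Bellman equation

$$
\mathcal Pf=0\quad\text{on }[0,T)\times(0,\infty),\qquad f(T,\cdot)=1, \tag{6.5}
$$

where

$$
\mathcal Pf=\frac{\partial f}{\partial t}-\lambda y\frac{\partial f}{\partial y}+\lambda\int_{z>0}\big(f(t,y+z)-f(t,y)\big)\,\nu(dz)+\gamma Qf+h(f).
$$

We write $\mathcal C^{1,1}$ for the functions that are continuously differentiable in both variables on $[0,T)\times(0,\infty)$.

PROPOSITION 6.2. *A function $f\in\mathcal C^{1,1}\cap\mathcal C_e$ solves (6.5) if and only if $f=\hat f$.*

PROOF. For $(t,y)$ in a compact subset of $[0,T)\times(0,\infty)$, we have

$$
|f(t,y+z)-f(t,y)|\le K(z\wedge1)e^{B'z}.
$$

This follows from the mean value theorem for $z\le1$ and from (4.2) for $z>1$. The bound is $\nu$-integrable, so $\mathcal Pf$ is well defined and continuous. Fix $t<T$ and $y>0$, and put

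$$
M(s)=D(s)f(t+s,Y(s))+\int_0^sD(u)\,h\big(f(t+u,Y(u))\big)\,du.
$$

The jump measure of $Y$ has compensator $\lambda\,\nu(dz)\,ds$, and the bound above allows us to compensate the jumps of $M$. By Itô's formula for processes of finite variation,

$$
M(s)-\int_0^sD(u)\,\mathcal Pf(t+u,Y(u))\,du,\qquad0\le s<\tau, \tag{6.6}
$$

is a local martingale.

If $f=\hat f$, then $M(s)=\mathbb E[\xi(0)\mid\mathcal F(s)]$ by (5.1). The integral in (6.6) is then a continuous local martingale of finite variation, so it vanishes. Its right derivative at $s=0$ is $\mathcal P\hat f(t,y)$, which must therefore be zero.

Conversely, if $f$ solves (6.5), then $M$ is a local martingale on $[0,\tau)$. By (3.4) and (4.2), it is bounded by $K\Theta$, so $f(t,y)=\mathbb E[M(s)]$ for $s<\tau$. Letting $s\uparrow\tau$ gives (4.1), and $f=\hat f$ by Proposition 4.1. $\square$

Propositions 4.1, 5.2, 6.1 and 6.2 together give the main theorem. By Remark 3.3, its hypotheses hold whenever those of [8] do.

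THEOREM 6.3. *Let $0<\gamma<1$, and assume* (A1), (A2) *and* (B$_0$).

(i) *Equation (4.1) has a unique positive Borel solution $\hat f$. This function lies in $\mathcal C_e$ and is continuously differentiable on $[0,T]\times(0,\infty)$. In the class $\mathcal C^{1,1}\cap\mathcal C_e$, it is the unique solution of (4.1) and the unique solution of (6.5).*

(ii) *Let*

$$
\hat\pi(s)=\operatorname*{arg\,max}_{p\in[0,1]}\Big\{p\big(\mu(Y(s-))-r(Y(s-))\big)-\tfrac12(1-\gamma)p^2\sigma^2(Y(s-))\Big\},
$$

$$
\hat c(s)=\hat X(s)\,\hat f(s,Y(s-))^{-1/(1-\gamma)},
$$

*where $\hat X$ is given by (5.2) with $\pi=\hat\pi$ and $k(s)=\hat f(s,Y(s-))^{-1/(1-\gamma)}$. Then $(\hat c,\hat\pi)$ is admissible, has the wealth process $\hat X$ and is optimal for (3.2). The optimal value is $x^\gamma\hat f(0,y)$.*

EXAMPLE 6.4. Example 6.3 of [8] has $\gamma=3/4$, $\lambda=1/6$, $r=0$, $\mu(y)=0.1+0.5y$ and $\sigma^2(y)=y$. The subordinator is compound Poisson, with exponential jumps of mean $1/15$. Here $p^*=1$ and $Q(y)=0.1+0.375y$, so $B'=27/16<15$ and (B$_0$) holds. Formula (6.1) gives $\partial\hat f/\partial t<0$. Since $Q'>0$, formula (6.2) gives $\partial\hat f/\partial y>0$ for $t<T$. The consumption-to-wealth ratio $\hat f^{-1/(1-\gamma)}$ therefore increases with time and decreases with the volatility level, as was observed numerically in [8].

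**7. Conclusions.** Under (A1), (A2) and (B$_0$), the theorem of Delong and Klüppelberg follows from a contraction on bounded functions, an integration by parts and an envelope inequality. The order of the steps is what shortens the proof. Once $\hat f$ is known to be a maximum, the consumption rate can be held fixed during differentiation, so the derivatives of the unknown function never have to be estimated.
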